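# Stopping a Gray code early

Claude

*Autonomous unpublished manuscript*

A Gray code runs through the $2^n$ sign patterns of Fisher's randomization test one change at a time. We ask how well the randomization distribution can be estimated when only $L$ changes can be afforded. The tour is fixed in advance and its empirical distribution is the estimate. For independent standard normal data and $n^k\ll L\ll n^{k+1}$, with $k\ge1$ a fixed integer, we find the least mean integrated squared error with its exact asymptotic constant. It improves on Monte Carlo with the same number of changes by a factor of 6 when $k=1$ and 19.2 when $k=2$. For such data, large $n$ and $n\le L\le 2^{(1-\delta)n}$ with $\delta>0$ fixed, the least error has order $n/(LJ^{3/2})$, where $J=\log_2L/\log_2(2n/\log_2L)$. A single Gray code attains this order on all of its stretches in that range. For a small fixed error uniformly over all data, order $n^2$ changes are necessary and sufficient.

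*Keywords:* Discrepancy, Gray code, orthogonal array, randomization test, updating

## 1. Introduction

This paper studies enumerations that cannot be finished. Diaconis and Holmes (1994) proposed computing randomization distributions along a Gray code, so that each new value of the statistic needs only one update. For Fisher's test on $n$ pairs this saves a factor of order $n$, provided that all $2^n$ patterns are visited. For larger samples they suggested either well spaced points or a random walk that keeps the updates cheap. We ask what the best possible use of $L$ updates is, and whether one Gray code can make good use of them for every $L$.

As an example, take $n=100$ and run the usual reflected code for $10^9$ steps. Seventy of the signs never change, so the resulting histogram says little about the whole distribution. Monte Carlo does better. It spends about $n/2$ changes travelling from one independent pattern to the next, and in the units of Section 2 its mean squared error for normal data is about $n/(2L)$. A well designed tour does better still, and its error falls in steps as the budget grows:

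| Budget | Least error, asymptotically | Gain over Monte Carlo |
|---|---|---|
| $n\ll L\ll n^2$ | $\frac1{12}\,n/L$ | 6 |
| $n^2\ll L\ll n^3$ | $\frac5{192}\,n/L$ | 19.2 |
| $n^3\ll L\ll n^4$ | $\frac7{512}\,n/L$ | 36.6 |

Section 2 defines the error, reviews earlier work and gives a lower bound for all tours. Section 3 shows that the bound is sharp, which yields the table. Section 4 finds the order of the error up to exponential budgets and constructs a Gray code that may be started and stopped anywhere. These results concern normal data. Section 5 treats arbitrary data.

Logarithms are to base 2, and $a\asymp b$ means that $a/b$ lies between positive constants.

## 2. The error of a partial tour

### 2.1. *Tours*

For $x\in\mathbb Z_2^n$ write $x(i)$ for the $i$th coordinate and $|x|$ for the number of ones. Given paired differences $d_1,\dots,d_n$, put
$$S(x)=n^{-1/2}\sum_i(-1)^{x(i)}d_i .$$
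The randomization distribution function $F$ is that of $S(x)$ for uniform $x$. For a list $X=(x_1,\dots,x_L)$, let $F_X$ be the empirical distribution function of $S(x_1),\dots,S(x_L)$.

A *tour* is a list, chosen without reference to the data, in which successive words differ in at most one place. A *cyclic Gray code* is a closed tour through every word exactly once. A *stretch* of it is a list of consecutive words.

With the $d_i$ independent standard normal, define
$$e(X)=\sqrt\pi\;E\int_{-\infty}^\infty\{F_X(s)-F(s)\}^2\,ds ,$$
and let $e^*(n,L)$ be its minimum over tours of length $L$. By Lemma 1 below, $N$ independent uniform words have expected error $(1+o(1))/N$ as $n\to\infty$. Thus $1/e(X)$ is an effective sample size.

Several lines of work are close to this problem. Subgroups of sign patterns go back to Hartigan (1969). Koning and Hemerik (2024) show that a well chosen subgroup can give more power than a random sample of equal size. Kim and Kim (2026) characterize the laws on permutations that retain optimal local power in a two-sample model. Barg (2021) and Barg and Skriganov (2021) bound a related quadratic discrepancy for unrestricted subsets of $\mathbb Z_2^n$. None of these charges for the travel between points.

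Travel does enter the random transposition method of Chung *et al.* (2019) and the minimum cost run orders of Coster and Cheng (1988). It also enters the design curves of Ehler and Gröchenig (2023), on spheres of fixed dimension. Mütze (2023) surveys Gray codes with other kinds of balance. We know of no earlier determination of $e^*$, even up to constants.

### 2.2. *A Fourier formula*

Let $\rho(x)=1-2|x|/n$, and write
$$1-\sqrt{1-\rho}=\sum_{j\ge1}w_j\rho^j,\qquad w_j=\frac{1}{(2j-1)4^j}\binom{2j}{j}\asymp j^{-3/2},\qquad K_H(\rho)=\sum_{j\ge H}w_j\rho^j .$$
The $w_j$ decrease and sum to 1. Since $w_j/(j+1)=\frac23(w_j-w_{j+1})$,
$$\int_0^1K_H(\rho)\,d\rho=\tfrac23w_H. \tag{2.1}$$

Let $p_j$ be the law of simple random walk on $\mathbb Z_2^n$ after $j$ steps from 0, and put $\lambda_H=\sum_{j\ge H}w_jp_j$. Then $K_H(\rho(x))=\sum_y\lambda_H(y)(-1)^{x\cdot y}$. With $\hat X(y)=\sum_t(-1)^{x_t\cdot y}$, define
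$$\|X\|_H^2=\sum_{y\ne0}\lambda_H(y)\hat X(y)^2=\sum_{s,t}K_H(\rho(x_s+x_t))-L^2\lambda_H(0), \tag{2.2}$$
and $\|X\|=\|X\|_1$. The next lemma is a form of the invariance principle of Stolarsky (1973).

**Lemma 1** For every list, $e(X)=\|X\|^2/L^2$.

*Proof* For independent $U,U'\sim F_X$ and $V,V'\sim F$,
$$\int(F_X-F)^2=E|U-V|-\tfrac12E|U-U'|-\tfrac12E|V-V'| .$$
Averaging over the data gives $E|S(x)-S(x')|=2\{(1-\rho(x+x'))/\pi\}^{1/2}$. Hence $e(X)$ is the mean of $K_1(\rho(x_s+x_t))$ over pairs $s,t$, less the mean of $K_1(\rho(x))$ over the cube. The latter is $\lambda_1(0)$. ∎

Each $\|X\|_H$ is unchanged by translating or reordering $X$, and is subadditive when lists are joined. Also $\|X\|_H\le\|X\|\le L$. Since $p_j$ is supported on $|y|\le j$,
$$\|X\|^2\le\|X\|_H^2+\max_{0<|y|<H}\hat X(y)^2. \tag{2.3}$$

For even $H$ put $\mu_H=2^{-n}\sum_x\rho(x)^H$. Then
$$0\le K_H(\rho)\le K_H(1)\rho^H\quad(|\rho|\le1),\qquad \lambda_H(y)\le\mu_H . \tag{2.4}$$
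Positivity for $\rho<0$ holds because the series alternates with decreasing terms. The last bound follows by Fourier inversion of $p_j$. Note that $K_H(1)\le1$ and $K_H(1)=O(H^{-1/2})$. Finally,
$$\mu_H\le(H/n)^{H/2},\qquad \mu_H\le2^{1-n}(1+\exp(-2H/n))^n. \tag{2.5}$$
The first is Khinchine's inequality. The second follows from $|\rho(x)|^H\le \exp(-2H|x|/n)+\exp(-2H(n-|x|)/n)$.

### 2.3. *A lower bound*

For unrestricted points one bounds a sum of even powers by its diagonal terms, as in Welch (1974). A tour forces a whole band of terms to be large.

**Lemma 2** For every tour of length $L$ and every even $H\ge2$,
$$e(X)\ge\frac23\,w_H\,\frac{n}{L+n/2}-\mu_H .$$

*Proof* Put $f(v)=K_H((1-2v/n)_+)$ for $v\ge0$. Since $|x_s+x_t|\le|s-t|$, and $K_H$ is non-negative and increases on $[0,1]$, we have $K_H(\rho(x_s+x_t))\ge f(|s-t|)$.

The function $f$ is convex. So at integers $f(v)=\sum_{r\ge1}\Delta_r(r-v)_+$, where $\Delta_r=f(r-1)-2f(r)+f(r+1)$ is non-negative and vanishes for $r-1\ge n/2$.

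Put $a_t=1/L$ for $1\le t\le L$, and $a_t=0$ otherwise. Let $I$ run over the $L+r-1$ intervals of $r$ integers that meet $[1,L]$. By Cauchy–Schwarz,
$$\sum_{s,t}a_sa_t(r-|s-t|)_+=\sum_I\Big(\sum_{t\in I}a_t\Big)^2\ge\frac{r^2}{L+r-1}.$$
Convexity and (2.1) give
$$\sum_r\Delta_rr^2=f(0)+2\sum_{v\ge1}f(v)\ge2\int_0^\infty f=\tfrac23nw_H .$$
Now use $e(X)\ge\|X\|_H^2/L^2$, (2.2) and (2.4). ∎

*Remark* The proof works for any non-negative weights $a_t$ with sum 1, fixed in advance. Thinning or reweighting a tour therefore cannot beat the bound.

## 3. The best tours of polynomial length

**Theorem 1** Fix an integer $k\ge1$. Let $n\to\infty$ with $L/n^k\to\infty$ and $L/n^{k+1}\to0$. Then, for standard normal data,
$$e^*(n,L)\sim c_k\,\frac nL,\qquad c_k=\frac23w_{2k}=\frac{2}{3(4k-1)16^k}\binom{4k}{2k}.$$

The lower bound is Lemma 2 with $H=2k$, because $\mu_{2k}=O(n^{-k})=o(n/L)$. To match it we translate a short path by a subgroup that removes all frequencies of weight below $2k$. Constants in $O(\cdot)$ in this section depend only on $k$.

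### 3.1. *A subgroup*

The usual way to obtain an orthogonal array of odd strength is to add complements. That doubles the even terms of the error and loses the constant. We use instead a device from the graphs without short odd cycles of Alon (1994) and Alon and Kahale (1998).

**Lemma 3** Given $k\ge1$ and $0<\varepsilon<1$, there is a constant $C(k,\varepsilon)$ such that for all large $n$ some subgroup $G\subset\mathbb Z_2^n$ satisfies
$$|G|\le C(k,\varepsilon)n^{k-1},\qquad \hat G(y)=0\quad(0<|y|<2k),\qquad\sum_{g\in G\setminus\{0\}}\rho(g)^{2k}\le\varepsilon .$$

*Proof* We use two facts about a field $\mathbb F_q$ of characteristic 2 (MacWilliams and Sloane, 1977).

- The BCH bound: any $2r$ or fewer of the vectors $(s,s^3,\dots,s^{2r-1})$, with distinct $s\ne0$, are independent over $\mathbb F_2$.
- The Carlitz–Uchiyama bound: $|\sum_s(-1)^{\operatorname{Tr}f(s)}|\le(\deg f-1)\sqrt q$ for polynomials $f$ of odd degree.

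Take powers of two $Q$ and $q$, with $n<Q\le2n$ and $q$ large. Put
$$\alpha(u)=(u,u^3,\dots,u^{2k-3})\in\mathbb F_Q^{k-1},\qquad\beta(s)=(s,s^3,\dots,s^{4k-3})\in\mathbb F_q^{2k-1},$$
with $\alpha$ empty if $k=1$. Split $\mathbb F_q^*$ into $\Omega_0,\Omega_1$ according to $\operatorname{Tr}s^{4k-1}$. Draw $u_1,\dots,u_n$ from $\mathbb F_Q^*$ without replacement. Independently draw $s_i\in\Omega_0$ and $t_i\in\Omega_1$ uniformly. Let $G$ consist of the words
$$g_{\gamma,\gamma'}(i)=\operatorname{Tr}\gamma\cdot\alpha(u_i)+\operatorname{Tr}\gamma'\cdot\{\beta(s_i)+\beta(t_i)\},\qquad\gamma\in\mathbb F_Q^{k-1},\ \gamma'\in\mathbb F_q^{2k-1}.$$

Then $\hat G(y)=0$ unless both $\sum\alpha(u_i)$ and $\sum\{\beta(s_i)+\beta(t_i)\}$ vanish, the sums being over the support of $y$. If $0<|y|\le2k-2$, the first is non-zero by the BCH bound. If $|y|=2k-1$, the second has $4k-2$ terms, of which an odd number come from $\Omega_0$. They cannot all cancel in equal pairs, so this sum is non-zero by the BCH bound.

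By the Carlitz–Uchiyama bound, the mean of $(-1)^{\operatorname{Tr}\gamma\cdot\alpha(u)}$ over $\mathbb F_Q^*$ is $O(n^{-1/2})$ for $\gamma\ne0$. The same bound shows that each $\Omega_j$ has $q/2+O(\sqrt q)$ elements, and that the mean of $(-1)^{\operatorname{Tr}\gamma'\cdot\beta(s)}$ over it is $O(q^{-1/2})$ for $\gamma'\ne0$. Thus $E\rho(g_{\gamma,\gamma'})$ is $O(n^{-1/2})$ if $\gamma\ne0$, and is $O(1/q)$ if $\gamma=0\ne\gamma'$.

Write $\rho(g_{\gamma,\gamma'})=n^{-1}\sum a(u_i)\xi_i$, where $\xi_i$ is the sign coming from $s_i,t_i$. Its deviation from its mean is
$$n^{-1}\sum a(u_i)(\xi_i-E\xi_1)+(E\xi_1)\,n^{-1}\sum\{a(u_i)-Ea(u_1)\}.$$
Both terms have $2k$th moment $O(n^{-k})$ by the inequality of Hoeffding (1963), which also holds without replacement. Summing over $(\gamma,\gamma')\ne(0,0)$ gives
$$E\sum\rho(g_{\gamma,\gamma'})^{2k}=O(q^{2k-1}/n+1/q).$$
Choose $q$ large and then $n$ large. ∎

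### 3.2. *Completing the proof of Theorem 1*

Fix an integer $T\ge2$ and take $G$ from Lemma 3 with $\varepsilon=T^{-2}$.

*A short path.* Visit the coordinates cyclically, change each with probability $\frac12$, and record the word after each change. Let $\Pi=(\pi_1,\dots,\pi_{Tn})$ be the first $Tn$ records. The words at visits $\tau,\tau'$ differ in a binomial $(\min(|\tau-\tau'|,n),\frac12)$ number of places. With probability tending to one, all these numbers for $\tau,\tau'\le3Tn$ are within $n^{2/3}$ of their means, and the $t$th change occurs at visit $2t+O(n^{2/3})$ for all $t\le Tn$. So we may fix $\Pi$ with
$$\rho(\pi_s+\pi_t)=(1-2|s-t|/n)_++o(1)$$
uniformly. By (2.1),
$$\sum_{s,t}K_{2k}(\rho(\pi_s+\pi_t))\le c_kTn^2+o(n^2). \tag{3.1}$$

Permute the coordinates of $\Pi$ at random, which preserves (3.1). For $g\in G$, the variable $\rho(g+\pi_s+\pi_t)$ has mean $\rho(g)\rho(\pi_s+\pi_t)$. By Hoeffding's inequality its central moment of order $2k$ is $O(n^{-k})$. Hence (2.4) gives, for large $n$,
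$$E\sum_{g\ne0}\sum_{s,t}K_{2k}(\rho(g+\pi_s+\pi_t))=O\big(T^2n^2(\varepsilon+|G|n^{-k})\big)=O(n^2).$$
Fix a permutation that attains this bound. The list $G+\Pi$ has transform $\hat G\hat\Pi$, which vanishes for $0<|y|<2k$. By (2.3) and (2.2),
$$\|G+\Pi\|^2\le|G|\,n^2\{c_kT+O(1)\}. \tag{3.2}$$
In the same way $\|G\|^2\le2|G|$.

*Joining translates.* Put $M=\lfloor L/\{|G|(T+2)n\}\rfloor$ and $N=M|G|$. Take independent uniform words $z_1,\dots,z_M$ and $\zeta_1,\dots,\zeta_{N+1}$. List the words $z_u+g$, $g\in G$, as $v_1,\dots,v_N$. For $j=1,\dots,N$ the tour does three things.

1. It goes from $\zeta_j$ to $v_j+\pi_1$ by overwriting the coordinates in order, recording the words with $0,\dots,n-1$ coordinates overwritten.
2. It runs through $v_j+\Pi$.
3. It goes to $\zeta_{j+1}$ in the same way, recording the words with $1,\dots,n$ coordinates overwritten.

This leaves $L'=o(L)$ steps, since $L/n^k\to\infty$. Spend them overwriting the coordinates cyclically with fresh fair bits.

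The $z_u$ are independent and uniform, so the words from step 2 have expected squared norm $M\|G+\Pi\|^2$. By (3.2) this is at most $nL\{c_k+O(1/T)\}$.

Sort the words from steps 1 and 3 into $2n$ lists of length $N$, by the step and the number of coordinates overwritten. Let $Y$ be one of these lists and let $y\ne0$. If $y$ involves a coordinate supplied by the $\zeta_j$, then $E\hat Y(y)^2=N$. Otherwise $E\hat Y(y)^2=M\hat G(y)^2$. So $E\|Y\|^2\le N+M\|G\|^2\le3N$.

In the last $L'$ steps, words at least $n$ apart are independent and uniform. By (2.2), this part has expected squared norm at most $2nL'$.

Minkowski's inequality and $N\le L/(Tn)$ now give
$$(E\|X\|^2)^{1/2}\le\sqrt{nL}\,\Big\{\sqrt{c_k+O(1/T)}+\sqrt{12/T}+o(1)\Big\}.$$
Some outcome does at least this well. Let $n\to\infty$ and then $T\to\infty$. ∎

*Remarks* 1. The tours just built may repeat words. We do not claim that they extend to Gray codes.

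2. One may use the symmetry of $F$ by recording $-S(x)$ with each $S(x)$ at no charge. This deletes the odd powers from $K_H$. The same proof then gives Theorem 1 with $c_k$ replaced by $\sum_{j\ge k}w_{2j}/(2j+1)$.

## 4. A Gray code that can be stopped anywhere

The first $L$ words of the reflected code vary in only $\lceil\log L\rceil$ places. Since $\lambda_1(y)\ge1/(2n)$ when $|y|=1$, their error is at least $\frac12(1-\lceil\log L\rceil/n)$. Other Gray codes do as well as any tour, up to a constant. For $n\le L\le2^n$ put
$$J(L)=\frac{\log L}{\log(2n/\log L)} .$$

**Theorem 2** Let the data be standard normal.

(a) For each $0<\delta<1$ there is $c(\delta)>0$ such that, for all large $n$ and $n\le L\le2^{(1-\delta)n}$,
$$e^*(n,L)\ge c(\delta)\,\frac{n}{L\,J(L)^{3/2}} .$$

(b) There is an absolute constant $C$ such that, for all large $n$, some cyclic Gray code on $\mathbb Z_2^n$ satisfies
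$$e(X)\le C\,\frac{n}{L\,J(L)^{3/2}}$$
for every stretch $X$ of every length $L$ with $n\le L\le2^n$.

In the range of (a), the best gain over Monte Carlo thus has order $J^{3/2}$. It is bounded for budgets of fixed polynomial size and reaches order $n^{3/2}$ for exponential ones.

### 4.1. *The lower bound*

For $\log n\le u\le0.8n$, let $h(u)$ be the least even $H$ with $\binom nH\ge2^u$. The binary entropy of $\frac14$ exceeds $0.8$, so $H=h(u)\le n/4$ for large $n$. For this $H$,
$$2^u\le\binom nH\le n^22^u,\qquad (n/H)^H\le\binom nH\le(n/H)^{2H}.$$
Thus $u\asymp H\log(n/H)$. Together with (2.5) this gives
$$h(u)\asymp\frac{u}{\log(2n/u)},\qquad\mu_{h(u)}\le2^{-u/4},\qquad\#\{y:|y|<h(u)\}\le n^22^u. \tag{4.1}$$

*Proof of Theorem 2(a)* If $L\le2^{n/10}$, take $H=h(8\log L)$. Otherwise $J(L)\asymp n$, and we take $H=2\lceil Dn\rceil$, where $\log(1+\exp(-4D))\le\delta/2$. In both cases $H$ is at most $J(L)$ times a constant depending on $\delta$. Also $\mu_H\le1/(nL)$ for large $n$, by (4.1) or (2.5). Since $nw_H$ is at least of order $n^{-1/2}$, the term $\mu_H$ in Lemma 2 is negligible. ∎

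### 4.2. *A family of Gray codes*

We interleave a short Gray code, used as a clock, with moves on the remaining bits. Goddyn and Gvozdjak (2003) used interleaving of this kind to obtain long bit runs.

Choose $b$ with $2n\le2^b<4n$, and put $m=n-b-1$ and $P=2^{b+1}<8n$. Divide the coordinates into $b$ *clock* bits, $m$ *main* bits and one *spare* bit. Write $r=\sum r_i2^{i-1}$ for an integer modulo $2^m$. Let $Y_r\in\mathbb Z_2^m$ be any sequence of the form
$$Y_r(i)=r_i+f_i(r_1,\dots,r_{i-1}). \tag{4.2}$$

*Sweep* $r$ starts at the word of even weight with clock 0 and main part $Y_r$. It has $2^b$ rounds of two steps each. The first step of a round changes a main bit or the spare bit. The second advances the clock along the cyclic reflected code.

For $j=1,\dots,2m$, call round $\lceil j2^b/(2m)\rceil$ the $j$th *turn*. For large $n$, successive turns are one to three rounds apart. Turns $i$ and $m+i$ belong to main bit $i$.

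- If $i$ is odd, the bit always changes at turn $i$.
- If $i$ is even, the bit always changes at turn $m+i$.
- At its other turn the bit changes if this is needed for it to finish at $Y_{r+1}(i)$.
- In every round in which no main bit changes, the spare bit changes.

The sweep ends where the next one starts, and its sequence of changes depends only on $Y_r+Y_{r+1}$. We identify it with its first $P$ words, indexed by a *phase* $0,\dots,P-1$. At each phase,
$$\text{main bit } i=Y_{r+\eta}(i)+\eta', \tag{4.3}$$
where $\eta,\eta'\in\{0,1\}$ depend only on $i$ and the phase.

For $0\le a\le m$, let $V_a$ be the group of words of even weight that vanish on the clock and on the first $a$ main bits. It has index $2^aP$.

**Lemma 4** Any $2^a$ consecutive sweeps visit each coset of $V_a$ exactly once. In particular, the $2^m$ sweeps form a cyclic Gray code.

*Proof* The clock and the parity of the weight determine the phase. At a given phase, (4.2) and (4.3) show that main bit $i$ is $r_i$ plus a function of $r_1,\dots,r_{i-1}$. So the first $a$ main bits determine $r$ modulo $2^a$. Finally, $V_m=\{0\}$. ∎

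Call sweeps $j2^a,\dots,(j+1)2^a-1$ a *block*. Every stretch splits into at most two partial sweeps and a collection of blocks, with at most two blocks of each size.

**Lemma 5** There is an absolute $C_0\ge8$ such that every sweep $U$ satisfies $\|U\|_H\le\sigma_H:=C_0nH^{-3/4}$, for $H=1$ and for all even $H\le n$.

*Proof* For $H=1$ use $\|U\|\le P$. Otherwise cut each half of the sweep into a bounded number of pieces with at most $n/2$ words each. In one half each main bit has a single turn, and the compulsory changes are at most 12 steps apart. Two words $v$ steps apart in a piece therefore differ in at least $v/12-2$ and at most $n/2$ places. By (2.4), their term in (2.2) is $O(H^{-1/2}\exp\{-Hv/(6n)\})$. The sum over the pairs in a piece is $O(n^2H^{-3/2})$. Now use subadditivity. ∎

### 4.3. *Random linear codes*

Choose $g_1,\dots,g_m$ independently, with $g_a$ uniform on $V_{a-1}\setminus V_a$. Start sweep $r$ at $\sum r_ag_a$. The main parts have the form (4.2); they are a digital sequence as in Niederreiter (1992).

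Let $W_a$ be the list formed by the first $2^a-1$ sweeps, so that $W_0$ is empty. Let $U_a$ be the sweep that follows $W_{a-1}$. Then $W_a$ depends only on $g_1,\dots,g_a$, and consists of $W_{a-1}$, $U_a$ and $W_{a-1}+g_a$. Hence
$$\hat W_a(y)=\{1+(-1)^{g_a\cdot y}\}\hat W_{a-1}(y)+\hat U_a(y). \tag{4.4}$$
Lemma 4 gives
$$\hat W_a(y)=-\hat U_{a+1}(y)\qquad\text{for }y\in V_a^\perp\setminus\{0\}. \tag{4.5}$$

**Lemma 6** For $H$ as in Lemma 5, the sequence
$$Z_a(H)=2^{-a/2}(\|W_a\|_H+8\sigma_H)$$
is a supermartingale. For even $H$,
$$\Pr\{Z_a(H)>Z_{a-1}(H)\mid g_1,\dots,g_{a-1}\}\le(2^aP)^5\mu_H .$$

*Proof* Condition on $g_1,\dots,g_{a-1}$ and write $\sigma=\sigma_H\ge1$. Put $\omega(y)=\lambda_H(y)\hat W_{a-1}(y)^2$ for $y\ne0$, put $\omega(0)=0$, and let $R=\sum\omega(y)(-1)^{g_a\cdot y}$. By (4.4) and Lemma 5,
$$\|W_a\|_H\le(2\|W_{a-1}\|_H^2+2R)^{1/2}+\sigma .$$

The mean of $(-1)^{g_a\cdot y}$ is $1$ on $V_{a-1}^\perp$, is $-1$ on $V_a^\perp\setminus V_{a-1}^\perp$, and is $0$ elsewhere. So (4.5) and Lemma 5 give $ER\le\sigma^2$. It follows that
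$$\|W_a\|_H\le\sqrt2\,\|W_{a-1}\|_H+3\sigma$$
holds in expectation, by Jensen's inequality. It also holds pointwise when $R\le2\sigma^2$. Since $11<8\sqrt2$, we get $Z_a\le Z_{a-1}$ in the same two senses.

Put $\Lambda=2^aP=|V_a^\perp|$. Then $\sum\omega\le\Lambda^2$, and $\max\omega\le\Lambda^2\mu_H$ by (2.4). Hence
$$\operatorname{Var}R\le\sum_{y+y'\in V_a^\perp}\omega(y)\omega(y')\le\Lambda^5\mu_H .$$
Chebyshev's inequality bounds $\Pr(R>2\sigma^2)$ as required. ∎

### 4.4. *All lengths at once*

Different lengths call for different values of $H$, and a union bound over all of them would lose an unbounded factor. Lemma 6 avoids this, because at any time only boundedly many of the relevant supermartingales have an appreciable chance of increasing.

*Proof of Theorem 2(b)* Let $A_0$ be the least power of two with $A_0\ge128\log n$. The letters $A,B$ range over powers of two in $[A_0,m)$. *Stage* $A_0$ consists of the indices $1\le a\le2A_0$. For $A>A_0$, stage $A$ consists of $A<a\le\min(2A,m)$. Put $H_{A_0}=1$, and $H_A=h(A/64)$ for $A>A_0$.

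Divide $(A,2A]$ into eight equal intervals, discarding any not contained in $[1,m]$. Call stage $A$ successful if the following hold.

1. For each $B$ with $A\le B<2^{13}A$, the sequence $Z_a(H_B)$ stays at most 52 times its value just before the stage.
2. For each $B\ge2^{13}A$, the sequence $Z_a(H_B)$ does not increase during the stage.
3. For each retained interval $I$, with last element $l$, and each $y\notin V_l^\perp$ with $|y|<h(A/32)$, some $a\in I$ has $g_a\cdot y=1$.

Condition on any outcome of the earlier stages. By the maximal inequality for non-negative supermartingales, the first requirement fails with probability at most $13/52$.

For the second, $2^aP\le2^{3A}$, and $\mu_{H_B}\le2^{-B/256}\le2^{-32A}$ by (4.1). By Lemma 6 it fails with probability at most $n^22^{-17A}$.

For the third, (4.1) leaves at most $2^{A/16}$ words $y$. For each of them the $g_a\cdot y$, $a\in I$, are independent fair bits, since $V_a^\perp\subset V_l^\perp$. So it fails with probability at most $8\cdot2^{A/16}2^{-A/8}$.

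For large $n$, each stage therefore succeeds with conditional probability at least $\frac12$. Fix an outcome in which all stages succeed.

Let $a$ belong to stage $A$. Up to this index, $Z(H_A)$ can have increased in at most 13 stages. Thus $Z_a(H_A)\le52^{13}\cdot8\sigma_{H_A}$, and
$$\|W_a\|_{H_A}^2=O(2^an^2H_A^{-3/2}). \tag{4.6}$$

Next let $A>A_0$ and $0<|y|<H_A$. If $y\in V_a^\perp$, then $|\hat W_a(y)|\le P$ by (4.5). Otherwise apply the third requirement to the last interval, in stage $A$ or $A/2$, that ends at or before $a$. It supplies an index $l\le a$ with $g_l\cdot y=1$ and $a-l<A/4$. By (4.4), $|\hat W_l(y)|\le P$. Iterating (4.4) gives
$$|\hat W_a(y)|\le2^{a-l+1}P\le2^{a/4+1}P .$$
Since $H_A=O(a)$, the square of this bound is $O(2^an^2H_A^{-3/2})$. By (2.3), the estimate (4.6) therefore holds for $\|W_a\|^2$. In stage $A_0$ this is immediate, as $H_{A_0}=1$.

Put $\Psi(L)=(nL)^{1/2}J(L)^{-3/4}$. For large $n$, the function $\Psi$ is increasing on $[n,2^n]$, with $\Psi(2L)\ge1.3\,\Psi(L)$ and $\Psi(n)\asymp n$. By (4.1), $H_A\asymp J(2^aP)$ in every stage. So $\|W_a\|=O(\Psi(2^aP))$.

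A block of $2^a$ sweeps is a translate of $W_a$ followed by one sweep, so it obeys the same bound. Split a stretch $X$ of length $L\ge n$ into blocks and at most two partial sweeps. Summing a geometric series gives $\|X\|=O(\Psi(L))$. Lemma 1 completes the proof. ∎

## 5. Arbitrary data

A guarantee that needs no model for the data is given by
$$D(X)=\sup_{d\in\mathbb R^n}\ \sup_s|F_X(s)-F(s)| .$$
For this criterion the threshold is $n^2$ changes.

**Theorem 3** (a) There is an absolute constant $C$ such that, for all large $n$, some cyclic Gray code has $D(X)\le Cn/\sqrt L$ for every stretch $X$ of every length $L\le2^n$.

(b) Every tour of length $L\le n^2/1536$ has $D(X)\ge1/16$.

*Proof* (a) In (4.2), take all values of all the $f_i$ to be independent fair bits. This is the nested scrambling of Owen (1995).

Fix a block of $2^a$ sweeps and a phase. Condition on $f_1,\dots,f_a$, which fixes the coset of $V_a$ containing each word. For $i>a$, the $2^a$ words at this phase use $f_i$ at distinct arguments, by (4.3). These words are therefore independent and uniform on their cosets.

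Let $\Gamma$ be the largest absolute difference, over half-spaces, between the number of their sign vectors in the half-space and its conditional expectation. Half-spaces have Vapnik–Chervonenkis dimension $n+1$. For $N$ independent points, identically distributed or not, symmetrization and the entropy bound for such classes give $E\Gamma\le C_1\sqrt{nN}$ (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). Changing one point changes $\Gamma$ by at most 1. The bounded differences inequality (McDiarmid, 1989) then gives
$$\Pr\{\Gamma>(C_1+1)\sqrt{n2^a}\}\le\exp(-2n).$$

There are fewer than $2^{n+1}$ pairs of a block and a phase, so some choice of the $f_i$ avoids all these events. By Lemma 4, the conditional expectations for the $P$ phases of a block add up to $2^aP$ times the uniform measure of the half-space. The counting error of the block is thus $O(P\sqrt{n2^a})=O(n\sqrt{2^aP})$. Splitting a stretch as before gives a counting error $O(n\sqrt L)$.

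(b) Mark every $\lceil2L/n\rceil$th word, starting with the first. There are at most $\lceil n/2\rceil$ marks, and each word differs from a marked word in fewer than $2L/n$ places.

Let $d$ be standard normal on the subspace orthogonal to the sign vectors of the marked words. This subspace has dimension at least $n/3$. Then $ES(x_t)^2\le8L/n^2$ for every $t$, while the variance $\tau^2=\sum d_i^2/n$ of $F$ has $E\tau^2\ge\frac13$. So some $d\ne0$ satisfies
$$L^{-1}\sum_tS(x_t)^2\le24L\tau^2/n^2\le\tau^2/64 .$$
For these data, $F_X$ gives mass at most $1/16$ to $\{|s|>\tau/2\}$. The fourth moment of $F$ is at most $3\tau^4$. By the Paley–Zygmund inequality, $F$ gives the same set mass at least $3/16$. Hence $2D(X)\ge1/8$. ∎

## 6. Conclusion

For normal data, the saving that updating brings to a complete enumeration is largely lost at polynomial budgets. A constant factor over Monte Carlo remains, and Theorem 1 gives its value between consecutive powers of $n$. On the other hand, planning for a complete enumeration costs only a constant factor if the computation is later abandoned, throughout the range of Theorem 2(a).

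The codes of Theorems 2 and 3 are different. Both are found by random choice, and their constants have not been optimized. The lower bounds count sign changes, so they do not limit methods such as Fourier inversion that exploit the linearity of the statistic directly. We do not know whether the initial stretches of one Gray code can attain the constants $c_k$. The corresponding problems for the bootstrap and for permutations also remain open.
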